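# POINTWISE DIVERGENCE OF CONTROLS IN LINEAR PROGRAMMING WITH DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the extragradient method of Antipin and Khoroshilova for a linear control system with a terminal linear program, when the control is confined to a box at almost every time. We construct a problem with a scalar control, $C^\infty$ coefficients, three terminal constraints and a unique saddle point on which the controls converge in $L_2$ but oscillate between their two bounds at every point of a set of nearly full measure. Their arithmetic means oscillate in the same way. One problem serves for all step lengths allowed by Antipin and Khoroshilova, all initial multipliers, and all constant initial controls strictly between the bounds. The example is sharp in two respects. For such steps, if a saddle point exists, the controls always converge in norm. They converge almost everywhere if at most two independent terminal constraints are active at the limit, or if the control is scalar and the coefficients are analytic.

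**Key words:** Linear programming, Optimal control, Extragradient method, Almost everywhere convergence, Counterexample.

## Introduction

A numerical method of optimal control should eventually tell us what the control is at a given moment. Antipin and Khoroshilova [1] applied Korpelevich's extragradient method [2] to a linear system whose terminal state must solve a linear program. They obtained a subsequence that converges weakly in controls and strongly in the other variables. Weak convergence in controls is also the conclusion of [3], and a regularized method is studied in [4]. For related gradient methods, stronger conclusions are known under additional hypotheses, such as a bang-bang growth condition [5] or a suitable control cost [6]. We ask how far the convergence in controls can be improved for the unmodified method under box constraints.

The familiar counterexamples for convex algorithms concern convergence in norm. They include those of Baillon [7] and Hundal [8, 9], and recently [10, 11]. In our setting norm convergence always holds when a saddle point exists (Theorem 1; compare the result of [12] for a positive cone and a hyperplane). The next question is convergence almost everywhere. It can fail for general contractions of $L_2$ [13]. Here, however, a step merely adds a function from a fixed finite-dimensional space and truncates the result. We know of no earlier example of pointwise divergence for such a method on a convex problem.

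Our main result, Theorem 2, gives a smooth example with one input and three terminal constraints. Theorem 1 shows that three constraints cannot be replaced by two, and that for one input smooth coefficients cannot be replaced by analytic ones.

The construction borrows two ideas from [7–9]: a vector can be turned through a right angle by many projections with almost no loss of length, and successive turns can be separated in time. We realize such turns with three constraints and a scalar box, and use them to gather a low, flat control into a travelling impulse of full height. We then repeat this infinitely often over the same moments of time.

## 1. Problem statement

Consider the problem

$$\frac{d}{dt}x(t)=D(t)x(t)+B(t)u(t),\qquad x(0)=x_0,\qquad 0\le t\le1, \tag{1.1}$$

$$\langle\varphi_1,x(1)\rangle\to\min,\qquad A_1x(1)\le a_1, \tag{1.2}$$

$$u\in U=\{u\in L_2^r[0,1]\mid u(t)\in[0,1]^r\ \text{a.e.}\}. \tag{1.3}$$

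The matrices $D(t)$ and $B(t)$ are continuous, of sizes $n\times n$ and $n\times r$, and $A_1$ has size $m\times n$. We write $\|\cdot\|$ for Hilbert space and operator norms, $|E|$ for the measure of a set, and $1_E$ for its indicator.

In [1] the set $U$ is written as a ball of $L_2^r$, although the constraint is described as holding at almost every time. The method needs only the projection onto a closed convex set. Projection onto a ball is a rescaling, so in that case the controls stay in a finite-dimensional space, where weak convergence implies convergence in norm and almost everywhere. The question of this paper therefore arises for pointwise constraints such as (1.3).

## 2. Lagrangian and saddle-point method

Let $\Phi$ be the transition matrix of (1.1). Put

$$b(t)=A_1\Phi(1,t)B(t),\qquad Gu=\int_0^1b(t)u(t)\,dt,\qquad a=a_1-A_1\Phi(1,0)x_0 .$$

For a multiplier $p$, let $\psi$ solve $\dot\psi+D^T\psi=0$, $\psi(1)=\varphi_1+A_1^Tp$. The switching function is $\sigma_p=B^T\psi=\sigma_0+G^*p$. Up to a constant, the Lagrangian equals $\langle\sigma_0,u\rangle+\langle p,Gu-a\rangle$.

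Its saddle points in $Z=U\times R^m_+$ form a Cartesian product. They are the pairs $(u,p)\in Z$ satisfying, componentwise and almost everywhere,

$$Gu\le a,\quad \langle p,Gu-a\rangle=0,\quad u=0\ \text{where }\sigma_p>0,\quad u=1\ \text{where }\sigma_p<0. \tag{2.1}$$

For $z=(u,p)$ put $F(z)=(\sigma_p,\,a-Gu)$. Then (2.1) means that $\langle F(z),y-z\rangle\ge0$ for all $y\in Z$. The map $F$ has Lipschitz constant $\|G\|$, and $\langle F(z)-F(y),z-y\rangle=0$.

With $\pi_Z$ denoting projection, the method (6.5)–(6.12) of [1] is

$$\bar z^k=\pi_Z\big(z^k-\alpha F(z^k)\big),\qquad z^{k+1}=\pi_Z\big(z^k-\alpha F(\bar z^k)\big),\qquad z^0\in Z. \tag{2.2}$$

We assume $\alpha>0$ and $\alpha\|G\|<1$. This includes the range $0<\alpha<1/(\sqrt2K)$ of [1], because the constant there satisfies $K\ge\|A_1\|\max\|B\|\,e^{\max\|D\|}\ge\|G\|$.

The following estimate is standard, except that we retain the normal vector $\zeta^k=z^k-\alpha F(\bar z^k)-z^{k+1}$.

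**Lemma 1.** *For every $y\in Z$ we have $\langle\zeta^k,z^{k+1}-y\rangle\ge0$ and*

$$\begin{aligned}\|z^{k+1}-y\|^2\le{}&\|z^k-y\|^2-(1-\alpha^2\|G\|^2)\|z^k-\bar z^k\|^2\\&-2\langle\zeta^k,z^{k+1}-y\rangle-2\alpha\langle F(y),\bar z^k-y\rangle .\end{aligned} \tag{2.3}$$

*Also $\|z^{k+1}-\bar z^k\|\le\|z^k-\bar z^k\|$. If $y$ is a saddle point, then $\|z^k-y\|$ is nonincreasing, the three subtracted terms are nonnegative and summable, and $z^k$ converges weakly to a saddle point.*

P r o o f. The sign of $\langle\zeta^k,z^{k+1}-y\rangle$ and the bound on $\|z^{k+1}-\bar z^k\|$ follow from the basic properties of projections. Put $v=z^k-\bar z^k$ and $w=z^{k+1}-\bar z^k$. Expanding the square gives

$$\|z^{k+1}-y\|^2=\|z^k-y\|^2-\|v-w\|^2-2\langle\zeta^k,z^{k+1}-y\rangle-2\alpha\langle F(y),\bar z^k-y\rangle-2\alpha\langle F(\bar z^k),w\rangle .$$

The first projection in (2.2) gives $\alpha\langle F(z^k),w\rangle\ge\langle v,w\rangle$. Hence

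$$-\|v-w\|^2-2\alpha\langle F(\bar z^k),w\rangle\le-\|v\|^2-\|w\|^2+2\alpha\|G\|\|v\|\|w\|,$$

and (2.3) follows. For a saddle point $y$, summing (2.3) gives the summability.

In particular $z^k-\bar z^k\to0$. The first projection then gives $\liminf\langle F(y'),y'-\bar z^k\rangle\ge0$ for all $y'\in Z$, so every weak cluster point is a saddle point. Together with monotonicity of the distances, this implies weak convergence [14, Theorem 5.5]. The lemma is proved.

## 3. Proof of convergence in controls

We first determine where a counterexample cannot be found.

**Theorem 1.** *Suppose that (1.1)–(1.3) has a saddle point, $\alpha>0$ and $\alpha\|G\|<1$. Then the sequence (2.2) converges in norm to a saddle point $(u^*,p^*)$. Moreover, $u^k(t)\to u^*(t)$ almost everywhere in each of the following cases:*

*(a) the rows of $A_1$ that are active at $u^*$ have rank at most two;*

*(b) $r=1$, and $D$, $B$ are real-analytic on $[0,1]$.*

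P r o o f. Treating a time together with the index of a control component as a single variable $t$, we may regard $u(t)$ as a scalar and $b(t)$ as a vector. Let $(u^*,p^*)$ be the weak limit, and put $S_k=-\alpha\sum_{j<k}(\bar p^j-p^*)$. Then $S_{k+1}-S_k\to0$. On the set $\{\sigma_{p^*}=0\}$,

$$u^{k+1}(t)=\pi_{[0,1]}\big(u^k(t)+\langle b(t),S_{k+1}-S_k\rangle\big). \tag{3.1}$$

**1.** *For any saddle point $(u^\circ,p^\circ)$, the controls converge a.e. on $\{\sigma_{p^\circ}\ne0\}$.* Indeed, Lemma 1 and (2.1) give

$$\sum_k\int|\sigma_{p^\circ}|\,|\bar u^k-u^\circ|\,dt<\infty,\qquad \sum_k\int|u^k-\bar u^k|^2dt<\infty .$$

**2.** *They also converge a.e. on $T=\{0<u^\circ<1\}$.* Let $\zeta^k(t)$ be the control component of $\zeta^k$. Then

$$\zeta^k(t)\big(u^{k+1}(t)-u^\circ(t)\big)\ge|\zeta^k(t)|\min\{u^\circ(t),1-u^\circ(t)\},$$

so $\sum_k|\zeta^k(t)|<\infty$ a.e. on $T$ by Lemma 1. Since $(u^\circ,p^*)$ is a saddle point, $\sigma_{p^*}=0$ a.e. on $T$. There we have

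$$u^k(t)=u^0(t)+\langle b(t),S_k\rangle-\sum_{j<k}\zeta^j(t).$$

On $T_M=\{t\in T\mid\sum_j|\zeta^j(t)|\le M\}$ the last sum converges pointwise and in $L_2$. Thus the functions $\langle b,S_k\rangle$ converge weakly in $L_2(T_M)$. They lie in a finite-dimensional subspace, so they converge a.e. Now let $M\to\infty$.

**3.** On $\{u^*=0\}$ and on $\{u^*=1\}$ the difference $u^k-u^*$ has a fixed sign, so weak convergence implies convergence in $L_1$. This is the simplest case of Visintin's theorem [15]. On the remaining set, step 2 applies with $u^\circ=u^*$. The controls are uniformly bounded, and norm convergence follows.

**4.** Assume (b). If some saddle point has a switching function that is not identically zero, then this function is nonzero a.e., and step 1 applies. So suppose $\sigma_{p^*}\equiv0$. Then $(u,p^*)$ is a saddle point whenever $u\in U$ and $Gu$ belongs to the polyhedron

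$$Q=\{y\le a\mid y_i=a_i\ \text{if }p_i^*>0\}.$$

If $Q$ meets the relative interior of $GU$, a common point has the form $G((1-\varepsilon)u+\varepsilon/2)$ with $u\in U$ and $0<\varepsilon<1$. Step 2 then applies on the whole interval.

Otherwise, since $Q$ is polyhedral, some hyperplane separates $Q$ from $GU$ without containing $GU$ [16, Theorem 20.2]. It passes through $Gu^*$. Its normal $\lambda$, directed outward from $Q$, satisfies $\lambda_i=0$ on inactive rows and $\lambda_i\ge0$ when $p_i^*=0$. Moreover, $G^*\lambda\ne0$, and $u^*$ minimizes $\langle G^*\lambda,u\rangle$ on $U$. For small $\varepsilon>0$, the pair $(u^*,p^*+\varepsilon\lambda)$ is therefore a saddle point with a nonzero switching function. Step 1 applies again.

**5.** Assume (a). On an inactive row, $\bar p_i^k=0$ for all large $k$. After discarding finitely many iterations, we may thus take $b(t)$ and $S_k$ in (3.1) to lie in $R^2$.

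By steps 1 and 2, only the set $T=\{\sigma_{p^*}=0,\ u^*\in\{0,1\}\}$ remains. Where $u^*=1$, replace $u^k$ by $1-u^k$ and $b$ by $-b$. Then (3.1) still holds, and $u^k\to0$ in $L_1(T)$.

Call an integer interval $[j,k]$ a *window*, and write $\Delta S=S_k-S_j$. We claim that for almost every $t\in T$

$$\lim_{j\to\infty}\ \sup_{k\ge j}\ \langle b(t),S_k-S_j\rangle=0. \tag{3.2}$$

This suffices. Indeed, (3.1) gives $u^k(t)\le u^j(t)+\max_{j\le i\le k}\langle b(t),S_k-S_i\rangle$, so (3.2) implies $\limsup u^k(t)\le\liminf u^k(t)$.

We use the following observation. If $\langle b(t),\Delta S\rangle$ is at least $\varepsilon$ on $[j,k]$ and at least $-1/2$ on every subwindow, then

$$u^k(t)\ge\min\{\varepsilon,1/2\}. \tag{3.3}$$

To see this, sum (3.1) from the last visit to $1$ in the window, or from $j$ if there is no such visit.

Let $V\subset R^2$ be the essential range of $b$ on $T$. All but countably many points of any subset of a circle are two-sided limit points of that subset. Hence, for almost every $t_0\in T$ with $b_0=b(t_0)\ne0$, one of the following holds:

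- $b(t)$ is a positive multiple of $b_0$ on a subset of $T$ of positive measure;
- after a positive rescaling, $b_0$ lies strictly inside a segment whose ends $b_1,b_2\in V$ are linearly independent.

Suppose that (3.2) fails at such a $t_0$. For every small $\delta>0$ there are then arbitrarily late windows with $\langle b_0,\Delta S\rangle\ge\delta$. Take one that is minimal under inclusion. If it is late enough, its partial sums $\langle b_0,S_i-S_j\rangle$ lie in $[0,2\delta]$. Thus $|\langle b_0,\Delta S\rangle|\le2\delta$ on all its subwindows.

In the first case, restrict to a set of positive measure on which the multiple is bounded above and away from zero. For a small fixed $\delta$, (3.3) bounds $u^k$ below on this set by a positive constant, for arbitrarily large $k$. This contradicts convergence in $L_1$.

In the second case, choose a minimal subwindow on which $\langle b_i,\Delta S\rangle\ge\delta$ for some $i\in\{1,2\}$. On each of its subwindows,

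$$\langle b_1,\Delta S\rangle\le2\delta,\qquad\langle b_2,\Delta S\rangle\le2\delta,\qquad\langle b_0,\Delta S\rangle\ge-2\delta .$$

Hence $|\Delta S|\le C\delta$ there, with $C$ depending only on $b_0,b_1,b_2$. For small $\delta$, (3.3) gives $u^k\ge\delta/2$ on $\{t\in T\mid |b(t)-b_i|\le1/(2C)\}$ at the end of the chosen window. This is one of two fixed sets of positive measure, which is again a contradiction. The theorem is proved.

## 4. Problems with three terminal constraints

From now on $n=4$, $m=3$, $r=1$ and $D=0$. Write $B=(b,c)$, where $b(t)\in R^3$, $c(t)\ge0$ and $\max|B|\le1$. The problem is

$$\begin{gathered}\frac{d}{dt}x=B(t)u,\qquad x(0)=0,\qquad 0\le u(t)\le1,\\ x_4(1)-x_1(1)-x_2(1)-x_3(1)\to\min,\qquad x_i(1)\le0,\quad i=1,2,3.\end{gathered} \tag{4.1}$$

Put $p^*=(1,1,1)$. Then $\|G\|\le1$ and

$$F(u,p)=\big(c+\langle b,p-p^*\rangle,\ -Gu\big).$$

The pair $(0,p^*)$ is a saddle point. Consequently the control components of the saddle points are exactly the elements of $U$ in the cone

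$$\mathcal N(B)=\{y\in L_2\mid y\ge0,\ cy=0,\ Gy=0\}.$$

We start the method from $u^0\equiv s$ and $p^0$. Write $\omega=(\alpha,s,p^0)$ and $\hat u^k=(u^1+\dots+u^k)/k$. Fix $0<\theta<1/10$ and $s_0>0$ with $(1+2\theta)s_0<1$, and define

$$\begin{gathered}\Omega=\{\omega\mid\theta\le\alpha\le1-\theta,\ |s-s_0|\le\theta s_0,\ p^0\ge0,\ |p^0|\le1/\theta\},\\ \Lambda=[(1-2\theta)s_0,\ (1+2\theta)s_0].\end{gathered} \tag{4.2}$$

Each iterate, as an element of $C[0,1]\times R^3$, depends continuously on $\omega$ and on $B$ in the uniform norm. Consider an assertion of the form "for every $\omega\in\Omega$ there is $k$ with $\Psi_k(\omega,B)<0$", where the functions $\Psi_k$ are continuous. By compactness, finitely many $k$ suffice. If the assertion holds for $B$, it therefore holds with a uniform margin in a neighbourhood of $B$. We call such assertions *stable*.

We say that $B$ *reaches $y$ within $\delta$* if for every $\omega\in\Omega$ there are $k$ and $\kappa\in\Lambda$ with

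$$\|z^k-(\kappa y,p^*)\|<\delta .$$

This assertion is stable. The next lemma shows how a small additional cost moves the iterates along a prescribed segment.

**Lemma 2.** *Let $y,y'\in\mathcal N(B)$, and suppose that $\kappa y,\kappa y'\in U$ for all $\kappa\in\Lambda$. Let $h\ge0$ be continuous, $\lambda\in R^3$ and $g=h+\langle b,\lambda\rangle$. Define the defect*

$$e=\begin{cases}|y'-y+g|&\text{where } y+y'>0,\\ \max\{-g,0\}&\text{where } y=y'=c=0,\\ 0&\text{elsewhere.}\end{cases}$$

*If $B$ reaches $y$ within $\delta$, then $(b,c+\varepsilon h)$ reaches $y'$ within $\delta+\|e\|$ for all sufficiently small $\varepsilon>0$.*

P r o o f. All iterates below refer to $(b,c+\varepsilon h)$. By stability there is $\delta'<\delta$ such that, for small $\varepsilon$ and each $\omega\in\Omega$, some $k$ and $\kappa\in\Lambda$ satisfy $\|z^k-(\kappa y,p^*)\|\le\delta'$. Put $\Delta=y'-y$ and

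$$y_j=\kappa y+\alpha\varepsilon j\Delta,\qquad \tilde y_j=(y_j,\ p^*+\varepsilon\lambda),\qquad 0\le j\le j_*=\lfloor\kappa/(\alpha\varepsilon)\rfloor .$$

For small $\varepsilon$ we have $\tilde y_j\in Z$ and $F(\tilde y_j)=(c+\varepsilon g,0)$.

Let $e_\varepsilon=\Delta+g$ where $y+y'>0$, and $e_\varepsilon=\min\{c/\varepsilon+g,0\}$ elsewhere. By dominated convergence, $\|e_\varepsilon\|\to\|e\|$. The function $c+\varepsilon g+\varepsilon\Delta-\varepsilon e_\varepsilon$ is nonnegative and vanishes a.e. where $y+y'>0$. Hence

$$\langle c+\varepsilon g,\ u-y_j\rangle\ge\varepsilon\langle e_\varepsilon-\Delta,\ u-y_j\rangle,\qquad u\in U .$$

Put $\delta_j=\|z^{k+j}-\tilde y_j\|$ and $\chi_j=\|z^{k+j}-\bar z^{k+j}\|$. Apply (2.3) at $\tilde y_j$ and use $y_{j+1}=y_j+\alpha\varepsilon\Delta$. This gives

$$\begin{aligned}\delta_{j+1}^2&\le\delta_j^2-(1-\alpha^2)\chi_j^2+2\alpha\varepsilon\langle\Delta,\bar u^{k+j}-u^{k+j+1}\rangle+2\alpha\varepsilon\|e_\varepsilon\|(\delta_j+\chi_j)+\alpha^2\varepsilon^2\|\Delta\|^2\\&\le(\delta_j+\alpha\varepsilon\|e_\varepsilon\|)^2+C\varepsilon^2 .\end{aligned}$$

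In the last step we used $\|\bar u^{k+j}-u^{k+j+1}\|\le\chi_j$ and maximized over $\chi_j$. The constant $C$ is independent of $j$, $\omega$ and $\varepsilon$. By induction,

$$\delta_j\le\delta_0+j\alpha\varepsilon\|e_\varepsilon\|+\varepsilon\sqrt{Cj}.$$

Since $\kappa\le1$, we obtain $\delta_{j_*}\le\delta'+\|e\|+o(1)$, uniformly in $\omega$. Finally, $\tilde y_{j_*}=(\kappa y',p^*)+O(\varepsilon)$. The lemma is proved.

## 5. Travelling impulse

Put $q(\xi)=\frac12(1,\xi,\xi^2)$. Every polynomial of degree at most two has the form $\langle\lambda,q(\xi)\rangle$.

Call $B=(b,c)\in C^\infty([0,1],R^4)$ *admissible* if $\max|B|<1$, $c\ge0$, and the zero set of $c$ is the disjoint union of the following parts:

- six interior points, the *anchors*, at which $b$ takes the six values of length $3/4$ parallel to the coordinate axes;
- finitely many nondegenerate closed intervals, the *cells*, on each of which $b\equiv q(\xi)$, with different *labels* $\xi$ for different cells;
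- a nondegenerate closed interval $R$ ending at $1$, the *reserve*, on which $b=0$.

For admissible $B$ and $\omega\in\Omega$,

$$z^k\to(s1_R,\ p^*)\quad\text{in norm}. \tag{5.1}$$

Indeed, any saddle-point multiplier $p$ forms a saddle point with $u=0$. Thus $c+\langle b,p-p^*\rangle\ge0$ everywhere by continuity, and the anchors force $p=p^*$. The first coordinate of $Gy=0$ forces every $y\in\mathcal N(B)$ to vanish outside $R$. On $R$ the control never changes. Theorem 1 now gives (5.1).

We shall use two further facts. First, $u^k$ is constant on any set on which $B$ is constant. Second, the zero set of $c$ can be shrunk to any closed subset by an arbitrarily $C^\infty$-small increase of $c$, since every closed set is the zero set of a smooth nonnegative function.

**Lemma 3.** *Let $B$ be admissible, let $I$ be one of its cells, and let $|I|/2\le W<|I|$ and $k_0\ge1$. Every $C^\infty$-neighbourhood of $B$ contains an admissible $B'=(b',c')$ with $c'\ge c$ and the following properties.*

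*(i) The cell $I$ is replaced by finitely many subintervals of total length $W$. The other cells and the anchors are unchanged, and the reserve is at most half as long.*

*(ii) Some of the new cells, called marked, have total length at least $\theta|I|/4$. For each marked cell $I'$ and each $\omega\in\Omega$ there is $k\ge k_0$ such that the iterates for $B'$ satisfy*

$$\min_{I'}u^k>1-7\theta,\qquad\min_{I'}\hat u^k>1-7\theta . \tag{5.2}$$

P r o o f. We make finitely many perturbations. Each is taken small enough to remain in the prescribed neighbourhood, to keep $\max|B|<1$, and to preserve all stable assertions already obtained. Let $\xi_0$ be the label of $I$, and put $H=(1-3\theta)/s_0$.

**1. A low, flat control on $I$.** Choose a closed interval $J$ in the interior of $R$, of length $\ell$, with $|R\setminus J|<\theta^2s_0^2\ell/4$. By (5.1), for every $\omega\in\Omega$ there is $k$ with

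$$\|z^k-(s1_J,p^*)\|<\theta s_0\sqrt\ell/2 . \tag{5.3}$$

This assertion is stable. For a large integer $N$ put

$$w=\frac W{2N},\qquad\eta=\frac{Hw\sqrt{2N}}{\ell}.$$

Choose disjoint closed intervals $I_1,\dots,I_{2N}$ of length $w$ inside $I$. Using a fixed cutoff supported in the interior of $R$, change $b$ so that $b=-\eta q(\xi_0)$ on $J$. To the right of the support of this cutoff choose a new reserve $R'$ with $|R'|<\min\{\theta^2w/4,\,|R|/2\}$. Shrink the zero set of $c$, replacing $I$ by $I_1,\dots,I_{2N}$ and $R$ by $J\cup R'$. Call the result $\tilde B$. Since $\eta\to0$, we can arrange that $\tilde B\to B$ in $C^\infty$ as $N\to\infty$.

For $0\le j\le N$ define

$$f_j=\sum_{i>j}1_{I_i}-\eta1_J,\qquad \nu_j=2N-j+\frac{H^2W}{\ell},\qquad\beta_j=\frac{H\sqrt{2N}}{\nu_j},\qquad v_j=1_J+\beta_jf_j .$$

Then $\|f_j\|^2=w\nu_j$ and $\langle f_0,v_j\rangle=0$. For large $N$ we have $v_0\in\mathcal N(\tilde B)\cap U$, and $v_0\to1_J$ in $L_2$. By (5.3) and Lemma 1, for large $N$ and all $\omega\in\Omega$ the limit of the iterates for $\tilde B$ lies within $\theta s_0\|v_0\|$ of the saddle point $(sv_0,p^*)$.

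We identify this limit. Its multiplier is $p^*$, because of the anchors. Pairing $Gu=0$ with the coefficients of $(\xi-\xi_0)^2$ shows that its control vanishes on the other cells of $B$. The control is also constant on $\bigcup I_i$, constant on $J$, and orthogonal to $f_0$. It therefore equals $\kappa v_0+s1_{R'}$ with $|\kappa-s|\le\theta s_0$, so that $\kappa\in\Lambda$. Consequently, for every interval $T\subset R'$,

$$\tilde B\ \text{ reaches }\ v_0+1_T\ \text{ within }\ \theta\sqrt w/2 . \tag{5.4}$$

**2. The path to be followed.** For $1\le j\le N$ put $d_j=1_{I_j}-f_j/\nu_j$. These are weighted Helmert vectors. Direct computation gives

$$\langle f_0,d_j\rangle=0,\qquad\|d_j\|^2=w\,\nu_{j-1}/\nu_j,\qquad v_{j-1}=v_j+\beta_{j-1}d_j .$$

The vector $d_j$ is orthogonal to every function that vanishes on $I_1,\dots,I_j$ and is orthogonal to $f_0$. In particular, it is orthogonal to $d_i$ for $i>j$ and to $v_i$ for $i\ge j$. Further,

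$$r_j^2:=\sum_{i\le j}\beta_{i-1}^2\|d_i\|^2=H^2w\,\frac{2Nj}{\nu_0\nu_j}\le H^2w . \tag{5.5}$$

We build points $y^0,\dots,y^L$, where $L=(N-1)M$, in $N-1$ stages of $M$ steps each. Start with $y^0=v_0=v_1+\beta_0d_1$. Stage $j$ begins at a point

$$y^{(j-1)M}=v_j+X_jd_j=v_{j+1}+(X_jd_j+\beta_jd_{j+1}),\qquad X_j>0 .$$

Divide the angle between the vector in parentheses and $d_{j+1}$ into $M$ equal parts. Project this vector orthogonally onto the resulting $M$ rays in succession, the last being the ray of $d_{j+1}$. Adding $v_{j+1}$ to these projections gives the next $M$ points.

A stage multiplies the length of the vector by a factor between $\cos^M(\pi/(2M))$ and $1$. By induction, this length is at most $r_{j+1}$ throughout stage $j$, and as $M\to\infty$,

$$X_j\to\frac{r_j}{\|d_j\|}=H\sqrt{\frac{2Nj}{\nu_0\nu_{j-1}}} .$$

Mark the intervals $I_j$ with $(1-\theta)N\le j\le N$. Their total length is at least $\theta Nw\ge\theta|I|/4$. Since $(1-\theta)/(1+\theta)>(1-\theta)^2$, taking first $N$ and then $M$ large gives

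$$y^{(j-1)M}=X_j>(1-\theta)H\quad\text{on each marked }I_j . \tag{5.6}$$

We need three more properties of the path.

*Bounds.* By (5.5), a point of stage $j$ has the form $v_{j+1}+Xd_j+X'd_{j+1}$ with $0\le X,X'\le H$. It equals $0$ on $I_i$ for $i<j$, equals $X$ on $I_j$, and equals $X'-X/\nu_j$ on $I_{j+1}$. The last value is nonnegative, since $X'/X$ starts at $\beta_j/X_j\ge1/\nu_j$ and increases. On the later intervals $I_i$ the point has a common value $v\in[\beta_{j+1}-2H/N,\ \beta_{j+1}]$, and on $J$ it equals $1-\eta v$. Both $\beta_{j+1}$ and $\eta$ are of order $N^{-1/2}$. Thus, for large $N$ and every $M$,

$$0\le y^l\le H\ \text{ on }\textstyle\bigcup I_i,\qquad0\le y^l\le1\ \text{ on }J,\qquad\langle f_0,y^l\rangle=0 . \tag{5.7}$$

Elsewhere $y^l=0$. We now fix $N$, $\tilde B$ and $M$.

*Angles.* The increments $\Delta^l=y^{l+1}-y^l$ are nonzero and satisfy

$$\langle\Delta^l,y^l\rangle=-\|\Delta^l\|^2,\qquad\langle\Delta^l,y^{l+1}\rangle=0,\qquad\langle\Delta^l,y^i\rangle\ge0\quad(i>l+1). \tag{5.8}$$

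To see this, let step $l$ belong to stage $j$. In the plane of $d_j$ and $d_{j+1}$, measure angles from $d_j$, and let $\vartheta$ be the angle of the ray used in this step. Then $\Delta^l$ is a positive multiple of

$$-\sin\vartheta\,\frac{d_j}{\|d_j\|}+\cos\vartheta\,\frac{d_{j+1}}{\|d_{j+1}\|}.$$

The projection of $y^{l+1}$ onto this plane has angle $\vartheta$. The projection of every later point is zero or has angle in $[\vartheta,\pi/2]$. This proves (5.8).

*Shape.* The same expression shows that

$$\Delta^l=\gamma_0f_{j-1}+\gamma_11_{I_j}+\gamma_21_{I_{j+1}}, \tag{5.9}$$

where $\gamma_2>0$ if $\vartheta<\pi/2$, while $\gamma_2=0$ and $\gamma_1<0$ if $\vartheta=\pi/2$.

**3. Quadratic polynomials produce the increments.** For $0<\rho<1$, with $j$ and $\gamma_i$ as in (5.9), put

$$P_l(\xi)=\gamma_0+\gamma_1\frac{\xi^2}{\rho^{2j}}+\gamma_2\frac{\xi}{\rho^{j+1}}\Big(1-\frac{\xi}{\rho^j}\Big).$$

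Let $\Pi_l$ be the function equal to $P_l(\rho^i)$ on $I_i$, to $-\eta P_l(0)$ on $J$, and to zero elsewhere. As $\rho\to0$,

$$\Pi_l\to\Delta^l\ \text{ on }J\text{ and on }I_i\ (i\ge j),\qquad\Pi_l\to-\infty\ \text{ on }I_i\ (i<j). \tag{5.10}$$

The leading coefficient $\rho^{-2j}(\gamma_1-\gamma_2/\rho)$ of $P_l$ is negative for small $\rho$. For $i\ge l$ the function $y^i$ vanishes on $I_1,\dots,I_{j-1}$, so

$$\langle\Pi_l,y^i\rangle\to\langle\Delta^l,y^i\rangle\qquad(i\ge l). \tag{5.11}$$

**4. Making the path optimal.** In the interior of $R'$ choose disjoint closed intervals $T_0,\dots,T_L$ of a common length $\mu>0$ with $4L\sqrt\mu\le\theta\sqrt w$. To their right choose a new reserve $R''$. Shrink the zero set of $c$ by replacing $R'$ with these intervals and $R''$.

For a small $\tau>0$, change $b$ so that

$$b=q(\xi_0+\tau\rho^i)\ \text{ on }I_i,\qquad b=-\frac1\mu\int_0^1b(t)y^l(t)\,dt\ \text{ on }T_l .$$

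The integral involves only the values of $b$ on $J$ and its new values on the $I_i$. It is $O(\tau)$, because $\langle f_0,y^l\rangle=0$. We use fixed cutoffs near the $I_i$ and $T_l$, with disjoint supports that avoid the other parts of the zero set. The change then tends to zero in $C^\infty$ as $\tau\to0$. Call the result $B_0$, and put

$$Y^l=y^l+1_{T_l}.$$

By construction, $Y^l\in\mathcal N(B_0)$. By (5.7) and the inequality $(1+2\theta)(1-3\theta)<1$, we have $\kappa Y^l\in U$ for all $\kappa\in\Lambda$.

For $0\le l<L$ define $\lambda_l$ by the identity

$$\langle\lambda_l,q(\xi)\rangle=-P_l\big((\xi-\xi_0)/\tau\big).$$

Let $h_l\ge0$ be a smooth function equal to $\|\Delta^l\|^2/\mu$ on $T_l$ and to zero on the rest of the zero set of $c$. Put $g_l=h_l+\langle b,\lambda_l\rangle$. Then

$$g_l=-\Pi_l\ \text{ on }J\cup\textstyle\bigcup I_i,\qquad g_l=h_l+\langle\Pi_l,y^i\rangle/\mu\ \text{ on }T_i,\qquad g_l=0\ \text{ on }R'' .$$

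None of these values depends on $\tau$.

Consider the defect $e_l$ of Lemma 2 for $Y^l$, $Y^{l+1}$ and $g_l$, once $c$ has been made positive on $T_0,\dots,T_{l-1}$. By (5.8), (5.10) and (5.11), as $\rho\to0$ it tends to $1$ on $T_l\cup T_{l+1}$. It tends to $0$ on $J$, on all $I_i$ and on the other $T_i$, and it vanishes on $R''$. Fix $\rho$ so small that, for every $l$, its norm over these intervals is at most $2\sqrt\mu$ and the leading coefficient of $P_l$ is negative.

On any other cell, with label $\xi\ne\xi_0$, we have $g_l=-P_l((\xi-\xi_0)/\tau)>0$ for small $\tau$, so the defect vanishes there. Therefore

$$\|e_l\|\le2\sqrt\mu\qquad(0\le l<L).$$

Take $\tau$ and the increase of $c$ so small that, in addition, all labels are distinct and (5.4) with $T=T_0$ persists. Then $B_0$ reaches $Y^0$ within $\theta\sqrt w/2$.

**5. Following the path.** For $l=0,\dots,L-1$ in turn, put $B_{l+1}=B_l+(0,\varepsilon_lh_l)$ with $\varepsilon_l>0$ sufficiently small. This removes exactly $T_l$ from the zero set of $c$, so $Y^i\in\mathcal N(B_l)$ for $i\ge l$. By Lemma 2 and induction, $B_l$ reaches $Y^l$ within

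$$\theta\sqrt w/2+2l\sqrt\mu\le\theta\sqrt w .$$

Suppose that $l=(j-1)M$ and $I_j$ is marked. The pair $(\kappa Y^l,p^*)$ is a saddle point for $B_l$, so all later iterates stay at least as close to it. The controls are constant on $I_j$, and $|I_j|=w$. By (5.6), on $I_j$ we get

$$\liminf_{k\to\infty}u^k>(1-2\theta)(1-3\theta)(1-\theta)-\theta\ge1-7\theta .$$

The same follows for $\hat u^k$. Thus the assertion in (ii) holds for $I_j$ and $B_l$. It is stable, and we preserve it in all subsequent perturbations.

Finally, remove $J$ and $T_L$ from the zero set of $c$. The resulting function $B'$ is admissible and satisfies (i) and (ii). The lemma is proved.

## 6. Proof of pointwise divergence

**Theorem 2.** *For every $\Gamma\in(0,1)$ there are a function $B\in C^\infty([0,1],R^4)$ with $3/4\le\max|B|\le1$ and a compact set $E\subset[0,1]$ with $|E|>\Gamma$ such that the following holds.*

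*Problem (4.1) has the unique saddle point $(0,p^*)$, and some control in $U$ satisfies all three terminal constraints strictly. For every step $\alpha\in(0,1)$, every constant initial control $u^0\equiv s\in(0,1)$ and every $p^0\in R^3_+$, the method (2.2) satisfies $\|u^k\|\to0$ and $p^k\to p^*$. Nevertheless, at every $t\in E$,*

$$\liminf_{k\to\infty}u^k(t)=\liminf_{k\to\infty}\hat u^k(t)=0,\qquad\limsup_{k\to\infty}u^k(t)=\limsup_{k\to\infty}\hat u^k(t)=1 .$$

Here $K\ge3/4>1/\sqrt2$, so the interval $(0,1)$ contains every step allowed in [1].

P r o o f. **1. Construction.** List the rational pairs $(\theta,s_0)$ allowed in (4.2) in a sequence in which each pair occurs infinitely often. Start from an admissible function with one cell of length greater than $\Gamma$.

Round $i$ uses the $i$-th pair and the corresponding set $\Omega$. Let $E_i$ be the union of the cells at the beginning of the round. The controls are constant on each cell, so (5.1) gives a stable assertion: for every $\omega\in\Omega$ there is $k\ge i$ with

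$$\max_{E_i}u^k<\theta,\qquad\max_{E_i}\hat u^k<\theta . \tag{6.1}$$

Record it. Then apply Lemma 3 with $k_0=i$ to each cell of $E_i$ in turn, recording the assertions (5.2). Choose the lengths $W$ so that $E_\infty=\bigcap_iE_i$ has measure greater than $\Gamma$.

To pass to the limit, fix a complete metric on $C^\infty([0,1],R^4)$. After each recording, choose a closed ball about the current function on which all recorded assertions hold. Take it inside the interior of the preceding ball, with at most half the radius, and make the next perturbation in its interior. The functions converge to some $B=(b,c)\in C^\infty$ for which every recorded assertion holds.

**2. The limit problem.** The function $c$ has only increased, and the reserves shrink to the point $1$. Hence $c>0$ outside $E_\infty$, the anchors and the point $1$. On $E_\infty$ the first coordinate of $b$ equals $1/2$. Thus $\mathcal N(B)=\{0\}$.

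The values at the anchors are unchanged, so $p^*$ is the only multiplier and $\max|B|\ge3/4$. Take short intervals of equal length about the three anchors at which $b$ points in a negative coordinate direction. The indicator $u$ of their union satisfies $Gu<0$. Norm convergence of the iterates follows from Theorem 1.

**3. Oscillation.** Fix a pair $(\theta,s_0)$ and an index $i_0$. Consider the total length of the current cells that are not contained in any cell marked in a round $i\ge i_0$ using this pair. This length never increases, and each such round multiplies it by at most $1-\theta/4$. It therefore tends to zero.

There are countably many pairs and indices. Hence almost every $t\in E_\infty$ lies in a marked cell in infinitely many rounds of every pair. Let $E$ be a compact set of such points with $|E|>\Gamma$.

Any triple $(\alpha,s,p^0)$ from the statement belongs to $\Omega$ for pairs with arbitrarily small $\theta$. At each $t\in E$, (6.1) shows that both lower limits are at most $\theta$, and (5.2) shows that both upper limits are at least $1-7\theta$. Let $\theta\to0$. The theorem is proved.

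In [1] the terminal polyhedron also includes the inequalities $x(1)\ge0$. They can be added to the example after translating the state and the three constraints by $(2,2,2,2)$. They then hold strictly on the whole attainability set. If their multipliers start at zero, they remain zero and the controls are unchanged.

## 7. Conclusion

For box constraints, and under the existence of a saddle point, the weak convergence in controls obtained in [1] improves to convergence in norm. It does not improve to convergence almost everywhere. Smooth data, strict feasibility, uniqueness of the saddle point, a smaller constant step and averaging do not prevent divergence. Three is the least number of terminal constraints for which it can occur, and for a scalar control it cannot occur with analytic coefficients.

We have not determined whether the divergence set can have full measure, or whether divergence is possible for analytic systems with several inputs.

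## REFERENCES

1. **Antipin A.S., Khoroshilova E.V.** Linear programming and dynamics // Ural Math. J. 2015. Vol. 1, no. 1. P. 3–19.
2. **Korpelevich G.M.** The extragradient method for finding saddle points and other problems // Ekonomika i Mat. Metody. 1976. Vol. 12. P. 747–756. (in Russian)
3. **Antipin A.S., Khoroshilova E.V.** Optimal control with connected initial and terminal conditions // Proc. Steklov Inst. Math. 2015. Vol. 289, Suppl. 1. P. 9–25.
4. **Vasiliev F.P., Khoroshilova E.V., Antipin A.S.** Regularized extragradient method for finding a saddle point in an optimal control problem // Proc. Steklov Inst. Math. 2011. Vol. 275, Suppl. 1. P. 186–196.
5. **Preininger J., Vuong P.T.** On the convergence of the gradient projection method for convex optimal control problems with bang-bang solutions // Comput. Optim. Appl. 2018. Vol. 70. P. 221–238.
6. **Natemeyer C., Wachsmuth D.** A proximal gradient method for control problems with nonsmooth and nonconvex control cost. 2020. arXiv:2007.11426.
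7. **Baillon J.-B.** Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$ // J. Funct. Anal. 1978. Vol. 28. P. 369–376.
8. **Hundal H.S.** An alternating projection that does not converge in norm // Nonlinear Anal. 2004. Vol. 57. P. 35–61.
9. **Matoušková E., Reich S.** The Hundal example revisited // J. Nonlinear Convex Anal. 2003. Vol. 4. P. 411–427.
10. **Bùi M.N., Luo H., Wang X.** The Douglas–Rachford algorithm for normal cones converges only weakly. 2026. arXiv:2610.26147.
11. **Bauschke H.H., Tung T.T.** A family of alternating projection examples whose Cesàro means fail to converge strongly. 2026. arXiv:2611.14829.
12. **Bauschke H.H., Borwein J.M.** On the convergence of von Neumann's alternating projection algorithm for two sets // Set-Valued Anal. 1993. Vol. 1. P. 185–212.
13. **Burkholder D.L.** Semi-Gaussian subspaces // Trans. Amer. Math. Soc. 1962. Vol. 104. P. 123–131.
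14. **Bauschke H.H., Combettes P.L.** Convex Analysis and Monotone Operator Theory in Hilbert Spaces. 2nd ed. Springer, 2017.
15. **Visintin A.** Strong convergence results related to strict convexity // Comm. Partial Differential Equations. 1984. Vol. 9. P. 439–466.
16. **Rockafellar R.T.** Convex Analysis. Princeton: Princeton University Press, 1970.
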